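\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Exponentially Convergent Bounds on the Growth Rate\\ in Stochastic Max-Plus Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A max-plus linear system with independent, identically distributed transition matrices is considered. We assume only that the finite matrix entries are integrable and that the mean growth rate is finite. Lower and upper bounds on this rate are constructed from $2m$ consecutive matrices, and their difference is shown to decrease exponentially in $m$, with constants that depend on the distribution. Neither irreducibility, fixed support, nor loss of memory is required. The proof shows that some component of a compound system always loses memory and determines the growth rate. If some product has only finite entries with positive probability, the mean spectral radius of a product of $m$ matrices, divided by $m$, also has exponentially small error. Test systems illustrate the results.
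\end{abstract}

\section{Introduction}

Queueing, production and transport systems with synchronization are often described by linear equations in max-plus algebra \cite{BCOQ}. Their long-run performance is measured by the mean growth rate, or Lyapunov exponent, $\lambda=\lim\|A_m\|/m$. Here $A_m$ is the product of $m$ independent, identically distributed (i.i.d.) matrices, and $\|A_m\|$ is its largest entry. Since $\lambda$ is seldom known in closed form, one looks for bounds that involve finitely many matrices.

Krivulin \cite{Krivulin} gave several such bounds and proved that, when all entries are finite and integrable,
\begin{equation}\label{I-old}
0\leq\frac1m\E\|A_m\|-\lambda\leq\frac Cm .
\end{equation}
Two-sided bounds with error $O(1/m)$ are also known for ordinary products of nonnegative matrices without zero rows and columns \cite{PJ}.

More is known under the memory loss property, which says that some product has rank one with positive probability. Mairesse \cite{Mairesse} showed that the system then couples with a unique stationary regime, and for such systems exponential approximation is a natural consequence of regeneration. Goverde, Heidergott and Merlet \cite{GHM} used coupling to obtain bounds on $\lambda$, with sufficient conditions for their convergence. Series expansions of $\lambda$ were derived by Baccelli and Hong \cite{BH} and by Gaubert and Hong \cite{GH}; the latter proved that memory loss makes $\lambda$ analytic in the probabilities. Merlet \cite{MerletMLP} showed that memory loss is generic in the presence of a primitive matrix, but that it can fail even for finite $(2\times2)$-matrices. He also obtained a central limit theorem without it, for countably many matrices with a projectively bounded product, by studying idempotents of minimal rank \cite{MerletSG}.

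In this paper, we obtain exponential convergence with no structural assumption. For every i.i.d.\ system whose finite entries are integrable and whose growth rate is finite, we construct bounds such that
$$
L_m\leq\lambda\leq U_m\leq\frac1m\E\|A_m\|,
\qquad
U_m-L_m\leq C\theta^m,
$$
where $C$ and $\theta<1$ depend on the distribution (Theorem~\ref{T-main}). The system may be reducible, and the entries $-\infty$ may occupy random positions and fill whole rows or columns. The main step is Theorem~\ref{T-structure}: although the system itself may never lose memory, a component of the system formed by $r$ disjoint paths does so for a suitable $r$, and grows at the rate $r\lambda$.

We begin with an exchange inequality for compound matrices, from which we derive Theorem~\ref{T-structure} and then the bounds. The error analysis has two further consequences. If some product is finite with positive probability, then replacing $\|A_m\|$ in \eqref{I-old} by the spectral radius of $A_m$ makes the absolute error exponentially small (Theorem~\ref{T-rho}). For a finite irreducible family of matrices with no null product, $\lambda$ is analytic in the positive probabilities, whether or not memory is lost (Corollary~\ref{C-analytic}).

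\section{Idempotent Algebra and Compound Matrices}

Let $\eps=-\infty$ and $\R_\eps=\R\cup\{\eps\}$. Matrices over $\R_\eps$ are multiplied by the rule $(A\otimes B)_{ij}=\max_k(a_{ik}+b_{kj})$, and matrix powers refer to this product. All operations on scalars are written in conventional arithmetic. A matrix is \emph{null} if all its entries equal $\eps$, and \emph{finite} if none does. Its \emph{pattern} is the Boolean matrix with ones at the finite entries. The pattern of a product is the Boolean product of the patterns.

We write $\|A\|$ for the largest entry of $A$, and $|A|$ for the largest absolute value of a finite entry, with $|A|=0$ for a null matrix. For a nonnull matrix, let $\beta(A)$ be the least finite entry, and put $\omega(A)=\|A\|-\beta(A)$. Whenever $A\otimes B$ is nonnull,
$$
\|A\otimes B\|\leq\|A\|+\|B\|,\quad
\beta(A\otimes B)\geq\beta(A)+\beta(B),\quad
|A\otimes B|\leq|A|+|B|.
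$$
The spectral radius of an $(n\times n)$-matrix satisfies \cite{BCOQ}
\begin{equation}\label{E-rho}
\rho(A)=\max_{1\leq k\leq n}\max_i\frac{(A^k)_{ii}}k=\lim_{N\to\infty}\frac{\|A^N\|}N .
\end{equation}

A nonnull matrix $B$ has \emph{rank one} if $b_{ij}=u_i+v_j$ for some $u_i,v_j\in\R_\eps$. A nonnull product with a factor of rank one again has rank one. Writing $B$ as a column times a row, we see that, for $B$ of rank one and any $X,Y$,
\begin{equation}\label{E-split}
\|X\otimes B\otimes Y\|=\|X\otimes B\|+\|B\otimes Y\|-\|B\|.
\end{equation}

For $1\leq r\leq n$, the \emph{compound} $A^{[r]}$ of $A\in\R_\eps^{n\times n}$ (see, e.g., \cite{AGN}) is indexed by the $r$-element subsets of $\{1,\ldots,n\}$ and has the entries
$$
A^{[r]}_{IJ}=\max_{\pi}\sum_{i\in I}a_{i\pi(i)},
$$
where $\pi$ runs over the bijections from $I$ to $J$. Note that $|A^{[r]}|\leq r|A|$.

Fix matrices $A(1),\ldots,A(m)$ with product $A_m$. A \emph{path} is a sequence of indices $i_0,\ldots,i_m$ whose weight $\sum_ta_{i_{t-1}i_t}(t)$ is finite. Paths are \emph{disjoint} if they occupy different indices at every time. The entry $(I,J)$ of
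$$
H^{(r)}=A(1)^{[r]}\otimes\cdots\otimes A(m)^{[r]}
$$
is the largest total weight of $r$ disjoint paths from $I$ to $J$. This matrix differs in general from the compound of $A_m$. Put $W_r=\|H^{(r)}\|$, $W_0=0$ and $W_{n+1}=\eps$. Then $W_r\leq r\|A_m\|$ for $r\geq1$.

The next lemma is proved by the usual alternating path argument of network flow theory. It is an exchange inequality of the kind studied for valuated bimatroids \cite{Murota}.

\begin{lemma}\label{L-exchange}
If $G$ is a nonnull submatrix of $H^{(r)}$ such that
$$
2\beta(G)>W_{r-1}+W_{r+1},
$$
then $G$ has rank one.
\end{lemma}

\begin{proof}
Form a network with an arc $(t,i)^-\to(t,i)^+$ of weight $0$ for all $0\leq t\leq m$ and $1\leq i\leq n$, and an arc $(t-1,i)^+\to(t,j)^-$ of weight $a_{ij}(t)$ whenever this entry is finite. The terminals of the network are the sources $(0,i)^-$ and the sinks $(m,i)^+$. Call a set of arcs balanced if it has as many arcs entering as leaving each nonterminal node. The balanced sets are exactly the unions of disjoint paths from sources to sinks.

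Let $G_{IJ}$ and $G_{I'J'}$ be finite, and let $P$ and $Q$ be balanced sets that attain these entries. Take the arcs of $Q\setminus P$ together with the reversed arcs of $P\setminus Q$. In the resulting graph, each nonterminal node has equal indegree and outdegree, and each terminal meets at most one arc. Hence the graph splits into arc-disjoint directed cycles and directed chains that join terminals. If $T$ is any union of these pieces, with the original directions restored, then the symmetric differences $P\triangle T$ and $Q\triangle T$ are balanced. Their weights add up to $G_{IJ}+G_{I'J'}$.

Suppose that some chain has one end at a source and the other at a sink, and take it as $T$. Then one of the two new sets consists of $r+1$ paths and the other of $r-1$ paths. This gives $G_{IJ}+G_{I'J'}\leq W_{r-1}+W_{r+1}$, contrary to the assumption.

Now let $T$ be the union of all chains with both ends at sinks. Their ends are exactly the sinks indexed by $J\triangle J'$. Therefore $P\triangle T$ leads from $I$ to $J'$, and $Q\triangle T$ leads from $I'$ to $J$, so that
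$$
G_{IJ'}+G_{I'J}\geq G_{IJ}+G_{I'J'} .
$$
In particular, the entries on the left are finite, and the same argument applied to them gives equality. Thus the finite entries of $G$ fill a rectangle. Fixing one of them, $G_{I_0J_0}$, we get $G_{IJ}=G_{IJ_0}+G_{I_0J}-G_{I_0J_0}$ for all $I,J$.
\end{proof}

\section{Stochastic Dynamical Systems}

We study the system
$$
\bm x(k)=A^T(k)\otimes\bm x(k-1),
$$
where $\bm x(0)$ is finite and $A(1),A(2),\ldots$ are i.i.d.\ matrices in $\R_\eps^{n\times n}$. Throughout the paper, we assume that
$$
M=\E|A(1)|<\infty .
$$
For finite matrices, this is equivalent to finiteness of the constant in \eqref{I-old}, which is $C=\E\|A(1)\|-\min_{i,j}\E a_{ij}(1)$.

Put $A_m=A(1)\otimes\cdots\otimes A(m)$; the same notation is used for other matrix sequences. By the subadditive ergodic theorem \cite{Kingman}, with probability one (w.p.~1),
$$
\lambda=\lim_{m\to\infty}\frac{\|\bm x(m)\|}m=\lim_{m\to\infty}\frac{\|A_m\|}m=\lim_{m\to\infty}\frac{\E\|A_m\|}m .
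$$
The system \emph{survives} if every $A_m$ is nonnull w.p.~1, that is, if no product of patterns of positive probability vanishes. In that case $|\lambda|\leq M$. Otherwise a null block eventually occurs, and $\lambda=\eps$. A system \emph{loses memory} if it survives and some $A_\ell$ has rank one with positive probability.

The graph of the system has an arc $(i,j)$ when $\PP(a_{ij}(1)>\eps)>0$. The system is \emph{irreducible} if this graph is strongly connected. We use the following result of Baccelli and Liu, in the form stated in \cite[Theorem~3.3]{MerletCT}, and refer to it as the \emph{component formula}. For a stationary ergodic sequence in $\R_\eps^{n\times n}$ with $\E\max(\|A(1)\|,0)<\infty$, the growth rate is the largest of the growth rates of the principal submatrices on the strongly connected components of the graph.

We also need to know that all finite entries in an irreducible system grow at the same rate. For row maxima of matrices without null rows, this is contained in \cite[Theorem~2.4]{MerletCT}, which extends a result of Hong. The use of the semigroup of patterns follows that work.

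\begin{lemma}\label{L-beta}
If the system is irreducible and survives, then $\beta(A_m)/m\to\lambda$ w.p.~1.
\end{lemma}

\begin{proof}
Since $\beta$ is superadditive, $\beta(A_m)/m$ tends w.p.~1 to a constant $\beta_*\leq\lambda$. We have to show that $\beta_*\geq\lambda$.

\emph{Step 1: an idempotent pattern.} Let $S$ be the finite semigroup generated by the patterns of positive probability. It does not contain zero, and for any $i,j$ it contains an element $s$ with $s_{ij}=1$. Order its idempotents by setting $e'\preceq e$ when $ee'=e'e=e'$, and choose a minimal one, $e$. For each $s\in S$, some power of $ese$ is idempotent, and by minimality this power equals $e$. Let $F=\{f:e_{ff}=1\}$. We need two facts.

(a) Among any $n+1$ consecutive vertices of a walk in the graph of $e$, one belongs to $F$. Indeed, some vertex is repeated, and $e^k=e$ for all $k\geq1$. As $e=e^n$, it follows that $e_{ij}=1$ implies $e_{if}=e_{fj}=1$ for some $f\in F$.

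(b) If $f,g\in F$ and $e_{fg}=1$, then $e_{gf}=1$. To see this, choose $s\in S$ with $s_{gf}=1$, and put $h=ese$. Then $h_{gf}=1$, and $h=eh$ gives $h_{ff}=1$. Hence $(h^N)_{gf}=1$ for all $N\geq1$, and one of these powers is $e$.

\emph{Step 2: regeneration.} Let $P(t)$ be the pattern of $A(t)$. Fix a word $w$ of $b$ patterns of positive probability with product $e$, and let $\PP_w$ be the law of the system conditioned on $(P(1),\ldots,P(b))=w$. Put $\sigma_0=0$, and let $\sigma_k$ be the least $t\geq\sigma_{k-1}+b$ such that
$$
P(\sigma_{k-1}+1)\cdots P(t)=e,\qquad (P(t+1),\ldots,P(t+b))=w.
$$
Any product of the form $es$ can be returned to $e$, because $es\cdot e(ese)^{N-1}=(ese)^N$. Since $S$ is finite, this takes a word of bounded length, which can then be followed by $w$. Thus $\sigma_1$ has a geometrically bounded tail under $\PP_w$.

The time $\sigma_1+b$ is a stopping time for the patterns. Hence the patterns after $\sigma_1$ consist of $w$ followed by a fresh i.i.d.\ sequence. Moreover, given all the patterns, the matrices are independent, and the law of each depends only on its own pattern. It follows that the segments $(A(\sigma_{k-1}+1),\ldots,A(\sigma_k))$ are i.i.d.\ under $\PP_w$.

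Let $B(k)$ be the product over the $k$th segment, and let $Z_k$ be the sum of $|A(t)|$ over it. Then $B(k)$ has pattern $e$, and $|B(k)|\leq Z_k$. The conditional mean of $|A(t)|$ given its pattern is bounded, so $Z_k$ is integrable. Thus, $\PP_w$-almost surely, $Z_k/k\to0$ and $\sigma_k/k$ has a finite positive limit. For $f\in F$, the entries $(B_k)_{ff}$ are superadditive, and so $(B_k)_{ff}/\sigma_k$ tends to a constant $\gamma_f$.

\emph{Step 3: $\gamma_f\geq\lambda$ for all $f\in F$.} Let $\sigma_k\leq m<\sigma_{k+1}$ with $k>n$, and consider a path of length $m$ that starts at $f$. By (a), it is at some $g\in F$ at a time $\sigma_t$ with $k-n\leq t\leq k$. By (b), $e_{gf}=1$, whence $(B_t)_{fg}\leq(B_{t+1})_{ff}+Z_{t+1}$. Therefore
$$
\max_j(A_m)_{fj}\leq\max_{k-n\leq t\leq k}(B_{t+1})_{ff}+2(Z_{k-n+1}+\cdots+Z_{k+1}).
$$
This shows that $\limsup_m\max_j(A_m)_{fj}/m\leq\gamma_f$, $\PP_w$-almost surely.

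On the other hand, there is an index $i$ for which the event
$$
\limsup_{m\to\infty}\frac1m\max_j(A_m)_{ij}=\lambda
$$
has positive probability. By irreducibility, some word beginning with $w$ has a product whose entry $(f,i)$ equals $1$. With positive $\PP_w$-probability, the patterns begin with this word and the subsequent matrices realize the displayed event. Hence $\gamma_f\geq\lambda$.

\emph{Step 4.} By (a), for $k\geq3$ we have
$$
\beta(B_k)\geq\min_{f\in F}\bigl(B(2)\otimes\cdots\otimes B(k-1)\bigr)_{ff}-Z_1-Z_k .
$$
Divide by $\sigma_k$ and let $k\to\infty$. Since $B_k=A_{\sigma_k}$ and $\PP_w$ is absolutely continuous with respect to $\PP$, we obtain $\beta_*\geq\min_f\gamma_f\geq\lambda$.
\end{proof}

Three test systems of dimension two will illustrate the results.

\emph{System I}, taken from \cite{Krivulin}, has independent exponential entries of mean~$1$. As reported there, $\lambda=407/228\approx1.7851$, and the means $\E\|A_m\|$ for $m=1,2,3$ are $25/12$, $833/216$ and $21937/3888$. This system loses memory, since $A_2$ has rank one when $a_{i1}(1)\geq a_{i2}(1)$ and $a_{1j}(2)\geq a_{2j}(2)$ for all $i,j$.

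\emph{System II} is defined through i.i.d.\ variables $\xi_k$, uniform on $[0,1]$, by
$$
A(k)=\begin{pmatrix}0&\xi_k\\-2&0\end{pmatrix},
\qquad\text{so that}\qquad
A_m=\begin{pmatrix}0&\max_{k\leq m}\xi_k\\-2&0\end{pmatrix}.
$$
It does not lose memory. Here $\lambda=0$ and $\E\|A_m\|=m/(m+1)$. Thus the order of \eqref{I-old} is exact, and even the increments of $\E\|A_m\|$ converge only polynomially.

\emph{System III} has independent standard normal entries on the diagonal and $\eps$ elsewhere. Here $\lambda=0$ and $\E\|A_m\|=\E\rho(A_m)=\sqrt{m/\pi}$, so no estimate of the form \eqref{I-old} holds.

\section{Memory Loss in Compound Systems}

From now on, we suppose that $\lambda$ is finite. A \emph{class of order $r$} is a strongly connected component $K$ of the graph of the system with matrices $A(k)^{[r]}$. There are finitely many classes. For a given class, let $G(k)$ be the principal submatrix of $A(k)^{[r]}$ on $K$. These matrices are i.i.d., and $|G(k)|\leq r|A(k)|$. We say that $K$ survives, or loses memory, if the system $G(k)$ does. Since $\|G_m\|\leq r\|A_m\|$, we have
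\begin{equation}\label{I-class}
\lambda(K):=\lim_{m\to\infty}\frac{\E\|G_m\|}{rm}\leq\lambda .
\end{equation}
Call the class \emph{leading} if $\lambda(K)=\lambda$. By the component formula, there is a leading class of order one.

For ordinary random matrices, it is classical to pass to an exterior power in order to make the top exponent simple \cite{BL}. We use the same idea. In max-plus algebra it produces products that have rank one exactly, after finitely many steps.

\begin{theorem}\label{T-structure}
Let $M<\infty$, let $\lambda$ be finite, and let $r$ be the largest order of a leading class. Then every leading class of order $r$ loses memory.
\end{theorem}

\begin{proof}
Write $W_s(m)$ for the quantity $W_s$ formed from $A(1),\ldots,A(m)$, and let $\Lambda_s$ be the limit of $W_s(m)/m$, which exists w.p.~1. We have $\Lambda_{r-1}\leq(r-1)\lambda$. No class of order $r+1$ is leading, so the component formula gives $\Lambda_{r+1}<(r+1)\lambda$. This also holds for $r=n$, when $\Lambda_{n+1}=\eps$. Consequently,
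$$
\Lambda_{r-1}+\Lambda_{r+1}<2r\lambda .
$$

Let $K$ be a leading class of order $r$. Its system is irreducible and survives, so $\beta(G_m)/m\to r\lambda$ by Lemma~\ref{L-beta}. Hence, w.p.~1,
$$
2\beta(G_m)>W_{r-1}(m)+W_{r+1}(m)
$$
for all sufficiently large $m$. A walk between two vertices of a strongly connected component stays in that component. Therefore $G_m$ is, w.p.~1, the principal submatrix on $K$ of $A(1)^{[r]}\otimes\cdots\otimes A(m)^{[r]}$. By Lemma~\ref{L-exchange}, $G_m$ eventually has rank one.
\end{proof}

If the matrices are finite, there is one class of each order, and the class of least order that loses memory is leading. Indeed, its order $s$ is at most $r$, and choosing the $s$ heaviest of $r$ disjoint paths gives $W_s\geq(s/r)W_r$. For instance, a system of finite $(2\times2)$-matrices either loses memory or satisfies
$$
\lambda=\tfrac12\E\max(a_{11}+a_{22},\,a_{12}+a_{21}).
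$$
System II belongs to the second case.

For any irreducible system, the leading classes can be described without reference to $\lambda$. In speaking of the support of the law of $A(1)$, we regard $\eps$ as an isolated point of $\R_\eps$.

\begin{lemma}\label{L-support}
Let the system be irreducible. A class of order $r$ is leading if and only if
\begin{equation}\label{I-support}
\|G_m\|\geq r\beta(A_m)
\end{equation}
for every $m\geq1$ and all matrices $A(1),\ldots,A(m)$ in the support of the law.
\end{lemma}

\begin{proof}
Sufficiency follows from Lemma~\ref{L-beta} and \eqref{I-class}. Conversely, let $K$ be leading. Define the defect of a path from $i$ to $j$ as $(A_m)_{ij}$ minus the weight of the path. Let $\Delta_m$ be the least total defect of $r$ disjoint paths whose set of positions belongs to $K$ at every time. Such paths exist, because $K$ survives. Taking paths that attain $\|G_m\|$, we get
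$$
0\leq\Delta_m\leq r\|A_m\|-\|G_m\|,
$$
and so $\E\Delta_m/m\to0$.

When a path is cut into consecutive pieces, its defect is at least the sum of their defects. Hence $\E\Delta_{Nm}\geq N\E\Delta_m$ for all $N$, which forces $\Delta_m=0$ w.p.~1. A path of defect zero has weight at least $\beta(A_m)$. Thus \eqref{I-support} holds w.p.~1. For fixed patterns both sides are continuous in the entries, so it holds on the whole support.
\end{proof}

\section{Lower and Upper Bounds}

Let $K$ be a surviving class of order $r$. Consider the two consecutive blocks
$$
B=G(1)\otimes\cdots\otimes G(m),\qquad B'=G(m+1)\otimes\cdots\otimes G(2m),
$$
and let $R$ be the event that both have rank one. Writing $\E[\xi;R]$ for the mean of $\xi$ times the indicator of $R$, we put
\begin{align*}
U_m(K)&=\frac1{rm}\Bigl(\E\|B\|-\E\bigl[\|B\|+\|B'\|-\|B\otimes B'\|;\,R\bigr]\Bigr),\\
L_m(K)&=U_m(K)-\frac1{rm}\E\bigl[\omega(B)+\omega(B');\,R^c\bigr].
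\end{align*}

\begin{lemma}\label{L-bounds}
For every surviving class $K$ and every $m\geq1$,
$$
L_m(K)\leq\lambda(K)\leq U_m(K)\leq\frac1m\E\|A_m\|.
$$
\end{lemma}

\begin{proof}
The last inequality follows from $\|B\otimes B'\|\leq\|B\|+\|B'\|$ and $\|B\|\leq r\|A_m\|$.

To prove the others, write $G_{Nm}=B(1)\otimes\cdots\otimes B(N)$ with blocks of length $m$. Each block of rank one can be represented as
$$
B(k)_{ij}=\|B(k)\|+u_k(i)+v_k(j),\qquad \max_iu_k(i)=\max_jv_k(j)=0,
$$
and the finite values of $u_k$ and $v_k$ lie in $[-\omega(B(k)),0]$. Call a junction $k\in\{1,\ldots,N-1\}$ good if both $B(k)$ and $B(k+1)$ have rank one, and bad otherwise. At a good junction,
$$
\max_i\bigl(v_k(i)+u_{k+1}(i)\bigr)=-\delta_k,
$$
where $\delta_k=\|B(k)\|+\|B(k+1)\|-\|B(k)\otimes B(k+1)\|$.

For any indices $i_0,\ldots,i_N$, the sum $\sum_k\bigl(B(k)_{i_{k-1}i_k}-\|B(k)\|\bigr)$ splits into nonpositive terms of three kinds:
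\begin{itemize}
\item[(i)] $v_k(i_k)+u_{k+1}(i_k)$ for each good junction $k$;
\item[(ii)] $u_k(i_{k-1})$ or $v_k(i_k)$ for each side of a rank one block that faces a bad junction or an end of the product;
\item[(iii)] $B(k)_{i_{k-1}i_k}-\|B(k)\|$ for each block that is not of rank one.
\end{itemize}
Dropping the terms (ii) and (iii) and maximizing, we obtain
$$
\|G_{Nm}\|\leq\sum_{k=1}^N\|B(k)\|-\sum_{k\ \mathrm{good}}\delta_k .
$$

For a bound from below, start with indices for which the sum is finite; they exist because $K$ survives. At each good junction, replace $i_k$ by an index that maximizes the term (i). The terms (ii) and (iii) do not involve the replaced indices. They remain finite, and so each is at least $-\omega$ of its own block. Assign a term (ii) to the side on which it occurs, and a term (iii) to the left side of its block. Each side receives at most one term, and only sides facing a bad junction or an end receive any. Hence
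\begin{multline*}
\|G_{Nm}\|\geq\sum_{k=1}^N\|B(k)\|-\sum_{k\ \mathrm{good}}\delta_k
-\sum_{k\ \mathrm{bad}}\bigl(\omega(B(k))+\omega(B(k+1))\bigr)\\
-\omega(B(1))-\omega(B(N)).
\end{multline*}
Take expectations in both inequalities, divide by $rNm$, and let $N\to\infty$.
\end{proof}

Let $\mathcal F$ be the set of classes, of all orders, that lose memory. It is nonempty by Theorem~\ref{T-structure}, and it depends only on the null sets of the law of $A(1)$. Our bounds are
\begin{equation}\label{E-LU}
L_m=\max_{K\in\mathcal F}L_m(K),\qquad U_m=\max_{K\in\mathcal F}U_m(K).
\end{equation}
In Systems II and III, every class in $\mathcal F$ has scalar matrices of mean zero. Thus $L_m=U_m=0=\lambda$ already for $m=1$.

\section{An Error Analysis}

For a surviving class, the probability that $G_m$ has rank one does not decrease with $m$. We can therefore fix $\ell\geq1$ and $q\in(0,1)$ such that
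$$
\PP(G_\ell\text{ is not of rank one})\leq q\qquad\text{for all }K\in\mathcal F .
$$

Let $K\in\mathcal F$, and let $\mathcal N$ be the event that a given product of $m\geq\ell$ matrices $G(k)$ with distinct indices $k$ is not of rank one. On $\mathcal N$, none of $\lfloor m/\ell\rfloor$ disjoint blocks of length $\ell$ in this product has rank one. All these blocks, except at most one, are independent of any given matrix $A(t)$. Hence
\begin{equation}\label{I-tail}
\E\bigl[|A(t)|;\,\mathcal N\bigr]\leq Mq^{\lfloor m/\ell\rfloor-1}\qquad\text{for every }t .
\end{equation}

\begin{theorem}\label{T-main}
Let the matrices $A(k)\in\R_\eps^{n\times n}$ be i.i.d., with $M<\infty$ and finite $\lambda$. Then the bounds \eqref{E-LU} satisfy
$$
L_m\leq\lambda\leq U_m\leq\frac1m\E\|A_m\|\qquad\text{for all }m\geq1,
$$
and
$$
U_m-L_m\leq8M\,q^{\lfloor m/\ell\rfloor-1}\qquad\text{for all }m\geq\ell .
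$$
The same holds for $L_m(K)$ and $U_m(K)$, where $K$ is any one leading class in $\mathcal F$.
\end{theorem}

\begin{proof}
By Theorem~\ref{T-structure} and \eqref{I-class}, we have $\lambda=\max_{K\in\mathcal F}\lambda(K)$. The first assertion now follows from Lemma~\ref{L-bounds}.

Let $K\in\mathcal F$ have order $r$. Then $\omega(B)+\omega(B')\leq2r\sum_{t=1}^{2m}|A(t)|$, and $R^c$ is the union of two events to which \eqref{I-tail} applies. Therefore
$$
U_m(K)-L_m(K)\leq\frac1{rm}\cdot2r\cdot2m\cdot2Mq^{\lfloor m/\ell\rfloor-1}=8Mq^{\lfloor m/\ell\rfloor-1}.
$$
The estimate is preserved when we take maxima over $\mathcal F$.
\end{proof}

The theorem concerns accuracy as a function of $m$, and makes no claim about computational cost. A class may have up to $\binom nr$ elements, and the upper bound requires knowledge of $\mathcal F$ or of one leading class in it. By contrast, $L_m(K)\leq\lambda$ holds for every surviving class.

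We turn to simpler approximations, which need not be bounds. Below, $O(\theta^m)$ stands for a quantity bounded in absolute value by $C\theta^m$, where $C$ and $\theta\in(0,1)$ depend on the law of $A(1)$.

\begin{lemma}\label{L-increments}
For a class $K\in\mathcal F$ of order $r$, the increments $d_m=\E\|G_{m+1}\|-\E\|G_m\|$ satisfy $d_m=r\lambda(K)+O(\theta^m)$.
\end{lemma}

\begin{proof}
Put $X=G(1)$, $V=G(2)\otimes\cdots\otimes G(m+1)$, $Y=G(m+2)$, and
$$
\eta_m=\|X\otimes V\otimes Y\|-\|X\otimes V\|-\|V\otimes Y\|+\|V\|.
$$
Then $d_{m+1}-d_m=\E\eta_m$ and $|\eta_m|\leq4r\sum_{t=1}^{m+2}|A(t)|$. By \eqref{E-split}, $\eta_m=0$ when $V$ has rank one. Thus \eqref{I-tail} gives
\begin{equation}\label{I-eta}
\E|\eta_m|\leq4r(m+2)Mq^{\lfloor m/\ell\rfloor-1},\qquad m\geq\ell .
\end{equation}
It follows that $d_m$ converges exponentially fast. Its limit equals the limit of $\E\|G_m\|/m$, which is $r\lambda(K)$.
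\end{proof}

The next approximation involves only the original matrices and needs no knowledge of the classes. It applies, in particular, under the assumptions of \eqref{I-old}. Periodic products are a familiar tool for ordinary positive matrices \cite{Pollicott}, but these contract the projective space, whereas finite max-plus matrices need not do so.

\begin{theorem}\label{T-rho}
Under the assumptions of Theorem~\ref{T-main}, suppose that $A_h$ is finite with positive probability for some $h\geq1$. Then
$$
\frac1m\E\rho(A_m)=\lambda+O(\theta^m).
$$
\end{theorem}

\begin{proof}
Choose a leading class $K\in\mathcal F$, of order $r$, and put $S_m=\sum_{t=1}^m|A(t)|$. Since survival is a property of patterns, w.p.~1 no product formed from $A(1),\ldots,A(m)$, or from $G(1),\ldots,G(m)$, is null, even with repeated factors. By \eqref{E-rho}, $|\rho(A_m)|\leq S_m$ and $|\rho(G_m)|\leq rS_m$.

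We first estimate $\E\rho(G_m)$ for $m>\ell$. Let $\widetilde G(t)$ be the periodic extension of $G(1),\ldots,G(m)$. For $t\geq0$, put
$$
V_t=\widetilde G(t+1)\otimes\cdots\otimes\widetilde G(t+m-1),\qquad
D_t=\|V_t\otimes\widetilde G(t+m)\|-\|V_t\|.
$$
Both sequences have period $m$. Any $m$ consecutive matrices $\widetilde G(t)$ are i.i.d., and so $\E D_t=d_{m-1}$. If all of $V_0,\ldots,V_{m-1}$ have rank one, then \eqref{E-split} gives $\|\widetilde G_{t+m}\|-\|\widetilde G_{t+m-1}\|=D_t$ for every $t\geq0$. By \eqref{E-rho}, we then have
$$
\rho(G_m)=D_0+\cdots+D_{m-1}.
$$
In all cases, the two sides differ by at most $(2m+1)rS_m$. Applying \eqref{I-tail} to each of the $m$ products $V_t$, we get
$$
|\E\rho(G_m)-md_{m-1}|\leq(2m+1)m^2rMq^{\lfloor(m-1)/\ell\rfloor-1}.
$$
Together with Lemma~\ref{L-increments}, this yields $\E\rho(G_m)/m=r\lambda+O(\theta^m)$.

It remains to compare $\rho(G_m)$ with $r\rho(A_m)$. Suppose that one of the first $\lfloor m/h\rfloor$ disjoint blocks of length $h$ in $A_m$ is finite. Then the finite entries of $A_m$ fill a rectangle. For $N\geq2$, take indices $i_0,\ldots,i_N$ that attain $\|A_m^N\|$. We may replace $i_0$ by any row of the rectangle, and $i_N$ by any of its columns, losing at most $\omega(A_m)$ each time. Hence $\beta(A_m^N)\geq\|A_m^N\|-2\omega(A_m)$.

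The system is irreducible, so Lemma~\ref{L-support} applies to the sequence $A(1),\ldots,A(m)$ repeated $N$ times. It gives
$$
r\|A_m^N\|-2r\omega(A_m)\leq\|G_m^N\|\leq r\|A_m^N\|,
$$
and thus $\rho(G_m)=r\rho(A_m)$ whenever a finite block is present. Choose $q_1\in(0,1)$ at least as large as the probability that $A_h$ is not finite. The argument used for \eqref{I-tail} shows that, for $m\geq h$,
$$
\E|\rho(G_m)-r\rho(A_m)|\leq2rmMq_1^{\lfloor m/h\rfloor-1}.
\qedhere
$$
\end{proof}

System III shows that the additional assumption in Theorem~\ref{T-rho} cannot simply be omitted.

The same estimates remove the memory loss assumption from the analyticity theorem of \cite{GH} for irreducible systems.

\begin{corollary}\label{C-analytic}
Let $A(1)$ take $d$ fixed values with probabilities $p_1,\ldots,p_d>0$, and suppose that no product of these values is null. If the system is irreducible, then $\lambda$ is a real analytic function of $p$ on the open simplex. In general, $\lambda$ is the maximum of at most $n$ such functions.
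\end{corollary}

\begin{proof}
The set $\mathcal F$ does not depend on $p$. In the irreducible case, neither does the set of leading classes, by Lemma~\ref{L-support}. Hence one class $K\in\mathcal F$ is leading for all $p$. Fix a point $p^*$, and take $\ell$, $q$ and $M$ at this point. For every $p$, the proof of Lemma~\ref{L-increments} gives
$$
r\lambda=d_\ell+\sum_{m\geq\ell}\E\eta_m .
$$
Here $d_\ell$ is a polynomial in $p$. Summation over the values of $A(1),\ldots,A(m+2)$ expresses $\E\eta_m$ as a homogeneous polynomial of degree $m+2$. By \eqref{I-eta}, at complex points with $|p_i|\leq(1+\delta)p_i^*$ its modulus is at most
$$
(1+\delta)^{m+2}\cdot4r(m+2)Mq^{\lfloor m/\ell\rfloor-1}.
$$
Choose $\delta>0$ with $(1+\delta)q^{1/\ell}<1$. The series then converges uniformly in a complex neighbourhood of $p^*$, and its sum is analytic. The general case follows from the component formula, since the set of surviving components does not depend on $p$.
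\end{proof}

The maximum cannot be avoided. For the two matrices with diagonals $(1,0)$ and $(0,1)$ and with $\eps$ elsewhere, $\lambda=\max(p_1,p_2)$.

Table~\ref{T-test} compares the approximations for System I, where we can take $r=1$. The increments are obtained from the means listed in Section~3. Since $\rho(A_1)=\max(a_{11},a_{22},(a_{12}+a_{21})/2)$, we also have
$$
\E\rho(A_1)=\frac32+\int_0^\infty(1-e^{-t})^2(1+2t)e^{-2t}\,dt=\frac{127}{72}.
$$

\begin{table}[!ht]
\begin{center}
\begin{tabular}{||c|c|c||}
\hline\hline
Number of matrices $m$ & $\E\|A_m\|/m$ & Approximation of this section\\
\hline
$1$ & $2.0833$ & $\E\rho(A_1)\approx1.7639$\\
$2$ & $1.9282$ & $d_1\approx1.7731$\\
$3$ & $1.8807$ & $d_2\approx1.7858$\\
\hline\hline
\end{tabular}
\caption{Approximations to $\lambda\approx1.7851$ for System I.}\label{T-test}
\end{center}
\end{table}

Finally, the exponential order in Theorem~\ref{T-rho} is best possible, and $\theta$ must depend on the law. Let $A(1)$ take the values
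$$
X=\begin{pmatrix}-1&0\\0&-1\end{pmatrix},\qquad
Y=\begin{pmatrix}0&-1\\-1&-2\end{pmatrix}
$$
with probabilities $s$ and $1-s$, where $0<s<1$. We have $Y=\bm u\otimes\bm u^T$ with $\bm u=(0,-1)^T$. The number $\bm u^T\otimes X^k\otimes\bm u$ is $0$ for even $k$ and $-1$ for odd $k$, and $\rho(X^m)=0$. Hence $-\rho(A_m)$ counts the factors $Y$ that are followed, cyclically, by a run of $X$'s of odd length. Let $\Gamma$ be a nonnegative integer random variable with $\PP(\Gamma\geq k)=s^k$. Then
$$
\frac1m\E\rho(A_m)=-(1-s)\,\PP\bigl(\min(\Gamma,m-1)\text{ is odd}\bigr)
=-\frac{1-s}{1+s}\bigl(s+(-s)^m\bigr).
$$
The absolute error is therefore exactly $s^m(1-s)/(1+s)$, and $s$ can be arbitrarily close to~$1$.

\begin{thebibliography}{99}

\bibitem{AGN}
M.~Akian, S.~Gaubert, and A.~Niv, ``Tropical compound matrix identities,'' arXiv:1702.00980.

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, {\em Synchronization and Linearity}. Wiley, Chichester, 1992.

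\bibitem{BH}
F.~Baccelli and D.~Hong, ``Analytic expansions of max-plus Lyapunov exponents,'' {\em Ann. Appl. Probab.} {\bfseries 10} (2000) 779--827.

\bibitem{BL}
P.~Bougerol and J.~Lacroix, {\em Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, Boston, 1985.

\bibitem{GH}
S.~Gaubert and D.~Hong, ``Series expansions of Lyapunov exponents and forgetful monoids,'' INRIA Research Report 3971, 2000.

\bibitem{GHM}
R.~M.~P. Goverde, B.~Heidergott, and G.~Merlet, ``A coupling approach to estimating the Lyapunov exponent of stochastic max-plus linear systems,'' {\em European J. Oper. Res.} {\bfseries 210} (2011) 249--257.

\bibitem{Kingman}
J.~F.~C. Kingman, ``Subadditive ergodic theory,'' {\em Ann. Probab.} {\bfseries 1} (1973) 883--899.

\bibitem{Krivulin}
N.~K. Krivulin, ``Bounds on the state vector growth rate in stochastic dynamical systems,'' in {\em Proc. 5th St.~Petersburg Workshop on Simulation}, 2005, pp.~391--396. Posted on arXiv in December 2012.

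\bibitem{Mairesse}
J.~Mairesse, ``Products of irreducible random matrices in the $(\max,+)$ algebra,'' {\em Adv. Appl. Probab.} {\bfseries 29} (1997) 444--477.

\bibitem{MerletCT}
G.~Merlet, ``Cycle time of stochastic max-plus linear systems,'' {\em Electron. J. Probab.} {\bfseries 13} (2008) 322--340, arXiv:0712.2559.

\bibitem{MerletMLP}
G.~Merlet, ``Memory loss property for products of random matrices in the max-plus algebra,'' {\em Math. Oper. Res.} {\bfseries 35} (2010) 160--172, arXiv:math/0405452.

\bibitem{MerletSG}
G.~Merlet, ``Semigroup of matrices acting on the max-plus projective space,'' {\em Linear Algebra Appl.} {\bfseries 432} (2010) 1923--1935.

\bibitem{Murota}
K.~Murota, {\em Matrices and Matroids for Systems Analysis}. Springer, Berlin, 2000.

\bibitem{Pollicott}
M.~Pollicott, ``Maximal Lyapunov exponents for random matrix products,'' {\em Invent. Math.} {\bfseries 181} (2010) 209--226.

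\bibitem{PJ}
V.~Yu. Protasov and R.~M. Jungers, ``Convex optimization methods for computing the Lyapunov exponent of matrices,'' arXiv:1201.3218.

\end{thebibliography}

\end{document}
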